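# Equivalence of inconsistently perturbed and fake market histories in large Minority Games with decision noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen's formulation of the minority game (MG) interpolates between real ($\zeta=0$) and fake ($\zeta=1$) market histories by adding noise to past bids, either once ('consistent' noise) or afresh at each reading ('inconsistent' noise). We ask how much noise is needed before the real history ceases to matter. For the microscopic on-line MG with two strategies per agent and smooth decision noise, we prove that any fixed amount of inconsistent noise suffices. For every $\zeta>0$, every ratio $\alpha$ of histories to agents and every learning rate, the game can be coupled to the fake history game so that valuations, history counts and volatility agree as the number $N$ of agents diverges, on time scales of order $N$. For consistent noise the corresponding statement is false for every $\zeta<1$.

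## 1. Introduction

In the Minority Game [1], agents respond to the signs of the last $M$ overall bids. Cavagna [2] found in simulations that little changes if this history is replaced by a random string. Most analytical work, including the solution of the on-line dynamics [3], concerns that 'fake history' game. The replacement is not exact, however. Challet and Marsili [4] observed that real histories occur with unequal frequencies and that this shifts the order parameters, and further differences were reported in [5].

Coolen [6] extended the generating functional method to real histories; see [7] for inner product strategies. His model has a parameter $\zeta$ which mixes the true bids with noise of two possible types. His approximate formula for the width of the history frequency distribution $\varrho(f)$ varies smoothly with $\zeta$, is positive for all $\zeta<1$ in the ergodic phase, and does not involve the noise type. A footnote in [6] observes that one step of the calculation should depend on that type, but the point is not pursued.

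This leaves a natural question: how much fake history does it take to make the real history irrelevant? We show that the two noise types give opposite answers. With inconsistent noise, any fixed $\zeta>0$ reproduces the fake history game, even if almost all history bits are shown correctly. With consistent noise, no $\zeta<1$ does. We assume smooth decision noise, and consider $O(N)$ iterations.

The proof works with the microscopic laws. It needs neither a saddle-point argument nor the ansätze of [6] on the size of history frequencies and the history correlation time. The closest rigorous results known to us, those of Fan and Wang [8] on multi-pass stochastic gradient descent, concern data presented independently of the process, as with fake histories. Here the process chooses its own next input. We adapt two known ideas: the removal of one row of the disorder, as in the cavity method (see [9] for a rigorous dynamical version), and the soft local times of Popov and Teixeira [10].

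The argument has two parts. In sections 3–5 we show that learning cannot make the sign of the next bid predictable from the true past. In section 6 we turn this into a coupling with the fake history game. Section 7 deals with consistent noise.

## 2. Definitions

### 2.1. Minority Game with two types of history noise

There are $N$ agents and $p=2^M$ strings $y\in\{-1,1\}^M$. We let $M\to\infty$ with $p/N\to\alpha\in(0,\infty)$. The strategy *tables* consist of independent fair signs $R^{ia}_y$, with $i\le N$ and $a\in\{1,2\}$. The entries with a given $y$ form *row* $y$. Put
$$\Omega_y=\frac1{2\sqrt N}\sum_i(R^{i1}_y+R^{i2}_y),\qquad X_{yi}=\frac{R^{i1}_y-R^{i2}_y}{2\sqrt N},\qquad X_y=(X_{yi})_{i\le N}.$$
At step $\ell\ge0$ all agents are shown the string with components
$$\lambda_i(\ell)={\rm sgn}\big[(1-\zeta)A(\ell-i)+\zeta Z(\ell,i)\big],\qquad i=1,\dots,M. \tag{1}$$
The $Z$ are centred Gaussian variables of variance $\kappa^2>0$. The noise is *inconsistent* if they are all independent. It is *consistent* if $Z(\ell,i)=Z(\ell-i)$ with independent $Z(j)$. For $\zeta=0$, each zero bid receives a sign by one coin toss.

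Agents choose independent signs $\sigma_i(\ell)$ with means $m(q_i(\ell))$, and
$$A(\ell)=\Omega_{\lambda(\ell)}+X_{\lambda(\ell)}\cdot\sigma(\ell),\qquad q(\ell+1)=q(\ell)-\eta A(\ell)X_{\lambda(\ell)}. \tag{2}$$
These are the laws of [6] without external fields. We assume throughout that:

- $m:\mathbb R\to(-1,1)$ has bounded first and second derivatives. Examples are additive Gaussian decision noise and $m(q)=\tanh(q/T)$, for any noise level $T>0$.
- $q(0)$ is deterministic with $|q(0)|^2=O(N)$, and $A(\ell)=0$ for $\ell<0$.

The *record* at time $\ell$ is $(\lambda(j),A(j))_{j<\ell}$. The $\sigma$-field $\mathcal G_\ell$ contains the tables and everything generated before step $\ell$. Let $n_y(\ell)$ be the number of visits to $y$ before step $\ell$, and $u_y(\ell)$ the sum of the bids at those visits. Thus $q(\ell)=q(0)-\eta\sum_yu_y(\ell)X_y$. At negative times $\mathcal G$, $q$ and $u$ take their values at time zero.

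### 2.2. Statement of the results

**Theorem 1.** *Let the noise be inconsistent, and fix $\zeta\in(0,1]$, $\eta\ge0$ and $t>0$.*

*(a) With probability tending to one, at every step $\ell\le tp$ the conditional laws of $A(\ell)$ and $-A(\ell)$ given $\mathcal G_\ell$ differ by at most $M^{-7}$ in total variation.*

*(b) The game can be coupled to the fake history game ($\zeta=1$, superscript f), with the same tables and the same $q(0)$, so that for any sequence of times $\ell\le tp$ we have, in probability,*
$$\frac1N|q(\ell)-q^{\rm f}(\ell)|^2\to0,\qquad \frac1p\sum_y|n_y(\ell)-n^{\rm f}_y(\ell)|\to0,\qquad \frac1p\sum_{j<\ell}\big[A(j)^2-A^{\rm f}(j)^2\big]\to0 .$$

The two games therefore have asymptotically the same correlation function $N^{-1}\sum_im(q_i(\ell))m(q_i(\ell'))$ and the same volatility. The empirical law of the counts at time $tp$ tends to the Poisson law of mean $t$, as it does for fake histories. If we send $t\to\infty$ after $N\to\infty$, the relative frequencies $f_y=n_y/t$ thus obey
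$$\varrho(f)=\delta[f-1]\qquad\text{for every }\zeta>0. \tag{3}$$

**Theorem 2.** *Let the noise be consistent, and fix $\zeta\in[0,1)$. There is a $c_*>0$ such that the following hold at time $\lfloor tp\rfloor$.*

*(a) Let $\eta\ge0$ and $0<t<c_*/(c_*+2)$. No coupling to a $\zeta=1$ game with the same tables, of either noise type, has $p^{-1}\sum_y|n_y-n_y^{\rm f}|\to0$ in probability.*

*(b) Let $\eta=0$ and $t>0$. Then $p^{-1}\sum_y|f_y-1|\ge c_*/5$ with probability tending to one.*

### 2.3. Mathematical consequences of inconsistency

Until section 7 the noise is inconsistent. Put $\tau(A)={\rm Erf}[(1-\zeta)A/(\sqrt2\zeta\kappa)]$ and $\tau_j=\tau(A(j))$. Given $\mathcal G_\ell$, the string $\lambda(\ell)$ has the law
$$K_\ell(y)=\frac1p\prod_{i=1}^M(1+y_i\tau_{\ell-i}). \tag{4}$$
We may generate it in two stages. First declare each coordinate $i$ free with probability $1-|\tau_{\ell-i}|$, independently, and fix the other coordinates at ${\rm sgn}\,\tau_{\ell-i}$. Then draw $\lambda(\ell)$ uniformly from the resulting *subcube* $Q_\ell$. The next bid will be unbiased if positive and negative responses balance on every large subcube. We must show that learning preserves this balance.

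Let $\nu_y(\ell)$ be the law of the bid if $y$ is shown at step $\ell$. Its mean and variance are
$$a_y=\Omega_y+X_y\cdot m(q),\qquad v_y=\sum_iX_{yi}^2\,[1-m(q_i)^2].$$
We regard these as functions of $q$ or, through $q(\ell)$, of time.

We write $n=\lfloor tp\rfloor$, and $\|\cdot\|$ for the $\ell^1$ norm of a signed measure. Constants $C,c>0$ do not depend on $M$, which is taken large. We use the scales
$$J=\lceil\log M\rceil,\qquad L=e^{\log^3M},\qquad k=\lceil L^{12}\rceil,\qquad \delta=e^{-M^{1/4}},$$
for which $L^C\delta^c\to0$ and $N^{-c}\ll\delta$. A statement holds *with overwhelming probability* (w.o.p.) if its failure probability is below every fixed negative power of $p$. Such statements can be imposed for all times, strings and subcubes at once, since there are only $3^M$ subcubes.

We also need Freedman's inequality [11]. Consider a martingale which starts at zero and has increments bounded by $b$. It reaches modulus $x$, while its predictable quadratic variation is at most $V$, with probability at most $2\exp[-x^2/(2V+2bx)]$.

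## 3. The stopped process

### 3.1. Near-uniformity of the strings

Call the tables *typical* if the matrix $X$ has operator norm at most $C$, if $\sum_y\Omega_y^2\le p$, and if $|X_y|^2\ge1/3$ for all $y$. This has probability tending to one. For the norm we use that a $p\times N$ matrix with independent, centred, bounded entries has norm $O(\sqrt p+\sqrt N)$ with such probability [12, Theorem 4.4.5]. For typical tables and all $q,\tilde q$,
$$\sum_y(a_y^2+v_y)\le C_1p,\qquad \sum_y\Big\{[a_y(q)-a_y(\tilde q)]^2+\big[\sqrt{v_y(q)}-\sqrt{v_y(\tilde q)}\big]^2\Big\}\le C|q-\tilde q|^2. \tag{5}$$
Here $\sqrt{1-m^2}$ is Lipschitz, because $1-m^2$ is nonnegative and has bounded second derivative. In this section we condition on typical tables.

Put $H=(2^7C_1)^{1/2}$. Let $\ell_*$ be the first time $\ell\ge 0$ at which one of the following fails:

- (S1) $|\mathbb E[\tau(A(\ell))\,|\,\mathcal G_\ell]|\le M^{-5}$.
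- (S2) $\mathbb P(|A(\ell)|>H\,|\,\mathcal G_\ell)\le2^{-6}$.
- (S3) At most $M/2$ of $|A(\ell-1)|,\dots,|A(\ell-M)|$ exceed $H$.

The *stopped process* is obtained by setting $\tau_j=0$ in (4) for all $j\ge\ell_*$. It agrees with the true game up to and including step $\ell_*$. At all times it obeys
$$|\mathbb E[\tau_j|\mathcal G_j]|\le M^{-5},\qquad \mathbb E[1-|\tau_j|\,|\,\mathcal G_j]\ge c. \tag{6}$$
Moreover, at least $M/2-1$ of the factors in (4) have $|\tau_{\ell-i}|\le\tau(H)<1$. This, and successive conditioning in (4), give
$$K_\ell(y)\le p^{-c},\qquad \big|p\,\mathbb P(\lambda(\ell)=y\,|\,\mathcal G_{\ell-M})-1\big|\le2M^{-4}. \tag{7}$$
Hence any adapted process $F(\ell)\in\mathbb R^p$ satisfies
$$\mathbb E F_{\lambda(\ell)}(\ell)^2\le\frac4p\,\mathbb E|F(\ell-M)|^2+2p^{-c}\,\mathbb E|F(\ell)-F(\ell-M)|^2. \tag{8}$$

Suppose next that $Y_j\in[0,b]$ is $\mathcal G_{j+1}$-measurable, with $\mathbb E[Y_j|\mathcal G_{j-M}]\le B/p$. Applying Freedman's inequality in each residue class modulo $M+1$ gives, w.o.p.,
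$$\max_{\ell\le n}\Big|\sum_{j<\ell}\big(Y_j-\mathbb E[Y_j|\mathcal G_{j-M}]\big)\Big|\le M^3\big(b+\sqrt{bB}\big). \tag{9}$$

### 3.2. A priori bounds

Let $q^y=q+\eta u_yX_y$ be the valuations with the contribution of $y$ deleted, and put $h^y=m(q)-m(q^y)$. Given $c_0>0$, call the game *regular at time* $\ell\le n$ if the tables are typical and the following hold for all $y$.

- (R1) $v_y(j)\ge c_0$ for $j\le\ell$; $|A(j)-a_{\lambda(j)}(j)|\le M$ for $j<\ell$; and $\sum_{j<\ell}(1+A(j)^2)\le Mp$.
- (R2) $n_y(\ell)\le M$. In each subcube of dimension at least $\sqrt M$, at most a fraction $M^{-10}$ of the strings have had more than $J$ visits.
- (R3) If $U\in[1,L]$ is an integer and $|u_y(j)|\le U$ for all $j\le\ell$, then $\sum_{j<\ell}(X_{\lambda(j)}\cdot h^y(j))^2\le M^4U^2$.

Regularity is a property of the tables and the record only.

**Lemma 1.** *In the stopped process, for $j\le\ell\le n$,*
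$$\mathbb EA(\ell)^2\le C,\qquad \mathbb E\max_{j\le i\le\ell}|q(i)-q(j)|^2\le C(\ell-j). \tag{10}$$
*Property (R2) holds w.o.p. For each $\epsilon>0$ there is a $c_0>0$ such that, for large $M$, the process is regular at time $n$ with probability at least $1-\epsilon$.*

*Proof.* Apply (8) to $F=a$. By (5),
$$\max_\ell\mathbb EA(\ell)^2\le C+CM^2p^{-c}\max_\ell\mathbb EA(\ell)^2,$$
which gives the first bound. Next let $F_y(\ell)$ be the sum of the absolute bids at the visits to $y$ during $[j,\ell)$. Step $\ell$ increases $|F|^2$ by at most $F_{\lambda(\ell)}^2+2A(\ell)^2$. By (8), the mean increase is at most $4p^{-1}\mathbb E|F(\ell)|^2+C$. Iteration gives the second bound.

By (10), $\max_\ell|q(\ell)|^2\le C_\epsilon N$ with probability at least $1-\epsilon/2$. At most $N/6$ agents then have $q_i^2>6C_\epsilon$, whereas at least $N/3$ have $X_{yi}\ne0$. This bounds $v_y$ from below. The rest of (R1) follows from the inequalities of Hoeffding and Markov.

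For (R2), prescribe the strings at $r\le M^2$ increasing times. By (7), the first time costs a factor $2/p$, as does each time lying more than $M$ steps after its predecessor. Each other time costs $p^{-c}$. Summing over the times gives at most
$$\sum_{s}\binom rs\frac{(2t)^s}{s!}(Mp^{-c})^{r-s}\le\frac{(2t+rMp^{-c})^r}{r!}\le\frac{(3t)^r}{r!}.$$
Now sum over the orders of the visits. For $ij\le M^2$, the probability that $i$ given strings each receive at least $j$ visits is at most $[(3t)^j/j!]^i$. The case $i=1$, $j=M$ gives $n_y\le M$ w.o.p. Since $(3t)^J/J!\le M^{-20}$, the number of strings in a subcube $Q$ with more than $J$ visits has $M$-th factorial moment at most $(M^{-20}|Q|)^M$. For $\dim Q\ge\sqrt M$, this number exceeds $M^{-10}|Q|$ with probability at most $(2M^{-10})^M$.

For (R3), apply (9) to
$$Y_j=(X_{\lambda(j)}\cdot h^y(j-M))^2\,1\{|u_y(j-M)|\le U\},$$
with $b,B\le CU^2$. This gives $\sum_jY_j\le CM^3U^2$ w.o.p. It remains to remove the lag. Because $|X_{yi}|\le N^{-1/2}$,
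$$q\mapsto m(q-\eta uX_y)-m(q)\quad\text{has Lipschitz constant at most } C|u|/\sqrt N. \tag{11}$$
So $|h^y(j)-h^y(j-M)|\le CUN^{-1/2}\sum_{i=1}^M|A(j-i)|$, unless $y$ was visited during those $M$ steps. That happens for at most $M^2$ values of $j$, for which the difference is at most $CU$. By (R1), the squared differences sum to at most $CM^3U^2$. ∎

We fix $\epsilon$ and $c_0$ until the end of section 5.

## 4. The role of individual visit records

In this section we work with the true game. The probability of given tables and a given record is
$$\text{const}\times\prod_{j<\ell}K_j(\lambda(j))\times\mathcal L,\qquad \mathcal L=\prod_{j<\ell}\nu_{\lambda(j)}(j)\{A(j)\}. \tag{12}$$
For a fixed record, only the likelihood $\mathcal L$ depends on the tables. We can therefore alter the tables while holding the record fixed, and need never follow a perturbed history path.

### 4.1. Comparison of likelihoods

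Let $\nu$ be the law of $N^{-1/2}\sum_{i\le N}b_i$, for independent signs $b_i$. Denote its mean by $a$, its variance by $v$, and the average third cumulant of the $b_i$ by $\gamma$. For two such laws put
$$d(\nu,\tilde\nu)=|a-\tilde a|+|v-\tilde v|+N^{-1/2}|\gamma-\tilde\gamma|+N^{-1}.$$
The following is proved in Appendix A.

**Lemma 2.** *(a) If $v,\tilde v\ge c_0/2$, then $\|\nu-\tilde\nu\|\le M^6d$. If also $x,\tilde x$ are points of the bid lattice with $|x-a|\le M$ and $d+|x-\tilde x|\le1$, then*
$$\big|\log(\nu\{x\}/\tilde\nu\{\tilde x\})\big|\le M^5(d+|x-\tilde x|).$$

*(b) Let $\nu_j=\nu_{\lambda(j)}(j)$, and let $\tilde\nu_j$ be a law of the above form, determined by $\mathcal G_j$ and $\lambda(j)$. Call step $j$ admissible if both variances are at least $c_0/2$ and $d_j=d(\nu_j,\tilde\nu_j)\le M^{-5}$. Let $\mathcal S$ be a set of admissible steps, membership of $j$ being determined by $\mathcal G_j$ and $\lambda(j)$. Fix $D,x>0$. With probability at least $1-e^{-x}$,*
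$$\sum_{j\in\mathcal S,\,j<\ell}\log\frac{\nu_j\{A(j)\}}{\tilde\nu_j\{A(j)\}}\le2M^{10}\big(D^2+D\sqrt x\big)$$
*at every time $\ell$ at which the game is regular and $\sum_{j\in\mathcal S,\,j<\ell}d_j^2\le D^2$.*

### 4.2. Removal of a single row

**Lemma 3.** *W.o.p., whenever the game is regular at time $\ell$ and $n_y(\ell)\le J$, we have for all $j,j'\le\ell$ and $z\ne y$*
$$|a_y(j)|,\ |u_y(j)|\le L/2,\qquad \Big|\sum_iX_{yi}X_{zi}\,m'(q_i(j))\Big|\le\frac L{\sqrt N}, \tag{13}$$
$$\big|X_y\cdot[m(q^y(j))-m(q^y(j'))]\big|\le\frac L{\sqrt N}\,|q^y(j)-q^y(j')|. \tag{14}$$

*Proof.* Fix $y$, $\ell$ and an integer $U\in[1,L]$. Define a reference process with the same law of the tables and the same rule (4), but with different bids. At string $y$, the bid is uniform on the $N+1$ lattice values. At $z\ne y$ it is uniform with probability $1/p$, and otherwise has the law $\tilde\nu$ of row $z$ at valuations $q^y$. In this process, row $y$ is independent of the record and the other rows.

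Suppose the true game is regular at time $\ell$, with $|u_y|\le U$ up to that time. For $\lambda(j)\ne y$ we have $d_j\le|X_{\lambda(j)}\cdot h^y(j)|+CU/\sqrt N$. Hence (R3) gives $\sum d_j^2\le CM^4U^2$.

At most $CM^{14}U^2$ steps are therefore inadmissible or are visits to $y$. Each contributes at most $\log[p(N+1)]$ to the log-density of the true process relative to the reference. For the other steps we use Lemma 2(b) with $x=M^2$, adding $O(1)$ for the factors $1-1/p$. Thus w.o.p. our supposition implies that the density is at most $\exp(M^{16}U^2)$.

Now let $b$ be a vector determined by the record and the other rows. In the reference process, Hoeffding's inequality shows that each of the bounds
$$|\Omega_y|\le M^9U,\qquad |X_y\cdot b|\le M^9U|b|/\sqrt N$$
fails with probability at most $2\exp(-M^{18}U^2/2)$. This outweighs the density. So in the true game, w.o.p., our supposition implies these bounds. We take for $b$ the vectors
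$$m(q^y(j)),\qquad m(q^y(j))-m(q^y(j')),\qquad \big(X_{zi}m'(q_i^y(j))\big)_i .$$

The first choice gives $|a_y(j)|\le3M^9U$. By (R1), we then have $|u_y|\le M^{10}U$ after the next visit to $y$. By induction, $U=M^{10i}$ is valid as long as $y$ has had at most $i\le J$ visits. Since $M^{10J+10}\ll L$, the claims follow. In (13) we have replaced $q^y$ by $q$, at a cost of $CU/\sqrt N$. ∎

### 4.3. Exchange of strings with similar records

We divide time into *cells*, assigning time $j$ to cell number $\lfloor(\delta p)^{-1}\sum_{i<j}(1+A(i)^2)\rfloor$. In a regular game these numbers are at most $M/\delta$. By (R2) and the Cauchy–Schwarz inequality, two times in the same cell obey
$$|j-j'|\le\delta p,\qquad |q(j)-q(j')|^2,\ \ |q^y(j)-q^y(j')|^2\le CM\delta N. \tag{15}$$

The *type* of a string lists, for each of its visits so far, the cell number and the bid. Bids are rounded to the nearest multiple of $\delta$, with ties towards zero. The type is replaced by a symbol $\dagger$ if there are more than $J$ visits, a cell number above $M/\delta$, or a rounded bid of modulus above $L+1$. There are at most $e^{M^{1/3}}$ types. Under regularity and (13), only the first of the three causes of $\dagger$ can occur.

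We write $-r$ for type $r$ with its bids negated, with $-\dagger=\dagger$. For a law $\mu$ of bids, of types or of both, $\mu^-$ denotes its image under negation, and $\mu^+=\mu$.

**Lemma 4.** *Fix $\ell$ and $s=\pm1$. Fix a rule which, from the record alone, selects either nothing or $k$ disjoint pairs $(y,y')$, where all $y$ have one type $r\ne\dagger$ and all $y'$ have type $sr$. Then w.o.p., uniformly over rules, regularity at time $\ell$ implies*
$$\Big\|\sum_{(y,y')}\big[\nu_y(\ell)-\nu_{y'}(\ell)^s\big]\Big\|\le kM^{-10}. \tag{16}$$

*Proof.* Let $\pi$ be any set of at most $k$ disjoint pairs, and write $z'$ for the partner of $z$. The map $T_\pi$ replaces each row $z$ occurring in $\pi$ by $s$ times row $z'$. Tildes denote quantities computed from the new tables and the unchanged record. Thus
$$\tilde q=q-\eta\sum_{z\text{ in }\pi}w_zX_z,\qquad w_z=su_{z'}-u_z .$$
Apply Lemma 2(b) to the admissible steps whose string does not occur in $\pi$, with $D=\delta^{1/3}$ and $x=kM^2$. The resulting bound is $o(1)$. There are at most $(p^2+1)^k$ sets $\pi$, so w.o.p. this conclusion holds for all of them.

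Call tables *good* for a record if the game is regular, and if these conclusions and that of Lemma 3 hold up to time $\ell$. We now take good tables, and let $\pi$ be a subset of the selected pairs.

*Step 1: the exchange hardly lowers the likelihood.* Put $W_j=\sum_z|w_z(j)|$. We always have $W_j\le2kL$. Outside the at most $J$ cells listed in $r$ we have $W_j\le2kJ\delta$. Hence $\sum_jW_j^2\le L^C\delta N$.

Suppose $\lambda(j)$ does not occur in $\pi$. Each coordinate of $\tilde q-q$ is at most $\eta W_j/\sqrt N$ in modulus. Taylor expansion of $m$ and (13) give
$$d_j\le CW_j(L+W_j)/\sqrt N+1/N.$$
All such steps are therefore admissible, with $\sum d_j^2\le L^C\delta\le D^2$. Together they contribute at most $o(1)$ to $\log(\mathcal L/\tilde{\mathcal L})$.

Next let $j$ be the $i$-th visit to a string $z$ in $\pi$, and $j'$ the $i$-th visit to $z'$. These two times share a cell, and $|sA(j)-A(j')|\le\delta$. We have
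$$s\tilde a_z(j)=\Omega_{z'}+X_{z'}\cdot m\Big(q^{z'}(j)-\eta su_z(j)X_{z'}-\eta\sum_{x\ne z'}w_x(j)X_x\Big).$$
We turn this expression into $a_{z'}(j')$ by three changes:

1. Dropping the last sum costs $L^C/\sqrt N$, by Taylor expansion and (13).
2. Replacing $su_z(j)$ by $u_{z'}(j')$ costs $CJ\delta$.
3. Replacing $q^{z'}(j)$ by $q^{z'}(j')$ costs $L^C\sqrt\delta$, by (11), (14) and (15).

Also $|\tilde v_z(j)-v_{z'}(j')|\le C|\tilde q(j)-q(j')|/\sqrt N\le L^C\sqrt\delta$. By Lemma 2(a), factor $j$ of $\tilde{\mathcal L}$ equals factor $j'$ of $\mathcal L$ times $\exp[O(L^C\sqrt\delta)]$. The map $j\mapsto j'$ permutes these at most $2kJ$ steps. We conclude that $\tilde{\mathcal L}\ge\mathcal L/2$.

*Step 2: most exchanges satisfy (16).* At time $\ell$ we have $|\tilde q-q|\le CkJ\delta$. Up to a total error $L^C\delta$, the effect of $T_\pi$ on the sum in (16) is therefore to negate the terms which belong to $\pi$.

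Choose $\pi$ uniformly among the $2^k$ subsets. Cover the possible values of $(a,v)$ by at most $3L^3$ squares of side $1/L$. Two laws in one square differ in norm by at most $CM^6/L$. The signed number of laws falling in a given square is a sum of $k$ independent signs, with coefficients in $\{0,\pm1\}$. All these numbers have modulus at most $k^{2/3}$, except with probability at most $\varepsilon_1=6L^3\exp(-k^{1/3}/2)$. In that case the norm in (16) is at most
$$3L^3k^{2/3}+CkM^6/L+L^C\delta\le kM^{-10}.$$

*Step 3: summation over orbits.* Fix the record, and hence the selected pairs. The $2^k$ maps $T_\pi$ form a group acting on the tables. In any orbit which contains good tables, choose good tables of largest likelihood. By step 1, every member of the orbit has at least half that likelihood. By step 2, at most a fraction $\varepsilon_1$ of the members violate (16). By (12), the good tables which violate (16) thus carry at most a fraction $2\varepsilon_1$ of the probability of the orbit. Summing over orbits and records proves the lemma. ∎

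## 5. Calculating the bid statistics on subcubes

### 5.1. Reduction to type statistics

Let $\mu_Q(\ell)$ be the law of the type of a uniformly chosen $y\in Q$. Let $\hat\mu_Q(\ell)$ be the joint law of this type and a bid drawn from $\nu_y(\ell)$. We claim that w.o.p., at all regular times and for all subcubes $Q,Q'$ of equal dimension at least $\sqrt M$,
$$\|\hat\mu_Q-\hat\mu_Q^-\|\le\|\mu_Q-\mu_Q^-\|+M^{-9},\qquad \|\hat\mu_Q-\hat\mu_{Q'}\|\le\|\mu_Q-\mu_{Q'}\|+M^{-9}. \tag{17}$$

For the first inequality, match the strings in $Q$ of each type $r\neq\dagger$ with those of type $-r$, by a fixed rule, in batches of $k$ pairs. If $r=-r$, match them among themselves. By (R2), the number of strings left over is at most
$$\tfrac12|Q|\,\|\mu_Q-\mu_Q^-\|+2ke^{M^{1/3}}+M^{-10}|Q|.$$
Each of these contributes at most $2/|Q|$. By Lemma 4, each batch contributes at most $2kM^{-10}/|Q|$.

For the second inequality, cancel $Q\cap Q'$ and match equal types between the remainders. Each unmatched string now contributes at most $1/|Q|$. Only $p^{O(1)}$ rules are used in all, so (17) follows.

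### 5.2. Evolution of the type statistics

Define
$$\omega_j(Q)=\frac1{|Q|}\,\mathbb P(\lambda(j)\in Q\,|\,\mathcal G_j,Q_j)=\frac{|Q\cap Q_j|}{|Q|\,|Q_j|}.$$
Let $\Gamma_Q(j)$ be the law of the updated type under $\hat\mu_Q(j)$, minus $\mu_Q(j)$. Given $\mathcal G_j$ and $Q_j$, the mean increment of $\mu_Q$ is exactly $\omega_j(Q)\,\Gamma_{Q\cap Q_j}(j)$, read as zero if the intersection is empty. The evolution thus closes on subcubes.

Put $\varepsilon_M=\exp(-M^{2/5})$. In the stopped process the following three estimates hold w.o.p., for all $Q$ of dimension at least $\sqrt M$.

First, (7) and (9) with $b=1/|Q|$ give, for every time interval $\mathcal I\subset[0,n)$,
$$\Big|\sum_{j\in\mathcal I}\omega_j(Q)-\frac{|\mathcal I|}p\Big|\le2M^{-4}\frac{|\mathcal I|}p+\varepsilon_M. \tag{18}$$

Second, each component of the martingale part of $\mu_Q$ has increments at most $2/|Q|$ and conditional variances at most $\omega_j(Q)/|Q|$. Freedman's inequality and (18) bound it by $|Q|^{-1/3}$. Summing over types gives
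$$\Big\|\mu_Q(\ell)-\mu_Q(0)-\sum_{j<\ell}\omega_j(Q)\Gamma_{Q\cap Q_j}(j)\Big\|\le\varepsilon_M. \tag{19}$$

Third, intersections rarely lose too many dimensions. Let $I$ and $I_j$ be the sets of free coordinates of $Q$ and $Q_j$. Then
$$\mathbb E\big[2^{-|I\cap I_j|}1\{\lambda(j)=y\}\,\big|\,\mathcal G_j\big]=\frac1p\prod_{i=1}^M\Big[1+y_i\tau_{j-i}-\tfrac12(1-|\tau_{j-i}|)1\{i\in I\}\Big].$$
The factors are nonnegative. By (6), the conditional mean of this expression given $\mathcal G_{j-M}$ is at most $2e^{-c|I|}/p$. Markov's inequality and (9) now give, for a small constant $c_2\in(0,1)$,
$$\sum_{j<n}\omega_j(Q)\,1\{|I\cap I_j|<c_2|I|\}\le\varepsilon_M. \tag{20}$$
A nonempty intersection $Q\cap Q_j$ has dimension $|I\cap I_j|$.

### 5.3. Solution of the hierarchy

Put $\hat n=\min(n,\ell_*)$. With probability at least $1-\epsilon-o(1)$, the true game is regular and obeys (17)–(20) up to time $\hat n$. We work on this event.

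Let $M_0=\lceil M^{3/4}\rceil$, $M_{i+1}=\lceil c_2M_i\rceil$ and $i_*=\lceil\log M/\sqrt{\log\log M}\rceil$. Then $M_{i_*}\ge\sqrt M$, whereas $C^{i_*}/i_*!$ decays faster than any power of $M$. Define $\Lambda^-_i(\ell)$ and $\Lambda^+_i(\ell)$ as the maxima of
$$\|\mu_Q(j)-\mu_Q(j)^-\|\qquad\text{and}\qquad\|\mu_Q(j)-\mu_{Q'}(j)\|,$$
respectively, over $j\le\ell$ and subcubes of dimension at least $M_i$. Both vanish at time zero, are nondecreasing in $\ell$, and are at most $2$.

Updating a type commutes with negation. Hence (17) gives
$$\|\Gamma_Q-\Gamma_Q^-\|\le2\Lambda^-_{i+1}+M^{-9}\qquad\text{for }\dim Q\ge M_{i+1}.$$
We insert this into (19), discard the steps counted in (20), and sum by parts using (18). For $i<i_*$ the result is
$$\Lambda^-_i(\ell)\le CM^{-9}+\frac4p\sum_{j<\ell}\Lambda^-_{i+1}(j).$$
Iterating $i_*$ times gives
$$\Lambda^-_0(\hat n)\le Ce^{4t}M^{-9}+2(4t)^{i_*}/i_*!\le M^{-8}. \tag{21}$$

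For $\Lambda^+$, let a star denote the full cube. By splitting larger subcubes into subcubes of dimension $M_{i+1}$, we obtain from (17)
$$\|\Gamma_Q-\Gamma_*\|\le2\Lambda^+_{i+1}+M^{-9}\qquad\text{for }\dim Q\ge M_{i+1}.$$
Within one cell $\Gamma_*(j)$ varies by $o(1)$. Indeed, at most $\delta p$ types change, and by (5), (15) and Lemma 2(a) the $\nu_y$ change on average by at most $M^7\sqrt\delta$. Applying (18) to each of the at most $1+M/\delta$ cells therefore gives
$$\Big\|\sum_{j<\ell}\big(\omega_j(Q)-p^{-1}\big)\Gamma_*(j)\Big\|=o(1),$$
uniformly in $Q$ and $\ell$. Subtracting (19) for two subcubes now yields
$$\Lambda^+_i(\ell)\le o(1)+\frac8p\sum_{j<\ell}\Lambda^+_{i+1}(j).$$
The same iteration gives
$$\Lambda^+_0(\hat n)=o(1). \tag{22}$$

### 5.4. Removal of the stopping rule

For $\ell\le\hat n$, the conditional law of $A(\ell)$ is the average over $Q_\ell$ of the bid marginal of $\hat\mu_{Q_\ell}$. At least $M/2-1$ coordinates are free with probability at least $1-\tau(H)$. So $\dim Q_\ell\ge M_0$, except with conditional probability $p^{-c}$.

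By (17) and (21), this law is within $M^{-7}$ of its mirror image. Since $\tau$ is odd, (S1) holds at time $\hat n$. By (17), (22) and (5),
$$\mathbb P(|A(\ell)|>H\,|\,\mathcal G_\ell)\le C_1/H^2+o(1)<2^{-6},$$
so (S2) holds as well. Finally, (S2) is valid at all steps before $\ell_*$. Hence (S3) fails at some $\ell\le\hat n$ with probability at most $(n+1)2^M2^{-3M}\to0$.

All three conditions thus hold at time $\hat n$, which forces $\ell_*>n$. The definition of $\ell_*$ does not involve $\epsilon$, and $\epsilon$ was arbitrary. Therefore
$$\mathbb P(\ell_*>n)\to1, \tag{23}$$
and Theorem 1(a) is proved.

## 6. Recovering the fake history game

By (23), it suffices to prove Theorem 1(b) for the stopped process with typical tables. The fake history game also obeys (7), so Lemma 1 applies to both processes.

### 6.1. Construction of the coupling

We use soft local times [10]. Divide time into blocks of $\theta p=\lfloor p/M^4\rfloor$ steps. For each block and each string, take a fresh unit-rate Poisson process on $[0,\infty)$. Its points carry independent standard Gaussian marks $g$. Both games use the same points and marks.

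Each game has one clock per string, reset to zero at the start of each block. At step $j$, the clock of $y$ advances at speed $K_j(y)$ until some clock reaches a new point. The string of that clock is shown. The bid is the quantile of $\nu_{\lambda(j)}(j)$ which corresponds to the mark $g_j$ of that point.

By memorylessness, each game has the correct law. The duration $e_j$ of step $j$ is a standard exponential variable, independent of $\mathcal G_j$. At the end of a block, the clock of $y$ reads $\sum_je_jK_j(y)$. Apply (7) and (9) to $\min(e_j,M^2)K_j(y)$. W.o.p., all final readings in both games lie in
$$[\theta_-,\theta_+],\qquad\theta_\pm=\theta(1\pm3M^{-4}). \tag{24}$$
Call the points below $\theta_-$ *common*, and those in $[\theta_-,\theta_+]$ *marginal*. Under (24), both games use all common points, and otherwise only marginal ones. They may use them in quite different orders.

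### 6.2. Comparison of the trajectories

Put $F_y(q,g)=a_y(q)+\sqrt{v_y(q)}\,g$. For a step $j$ in the block which starts at $j_0$, define
$$\rho_j=A(j)-F_{\lambda(j)}(q(j_0),g_j).$$
We use the $L^1$ Berry–Esseen bound [13]. For independent centred $x_i$ of total variance $v$, the quantile coupling of $\sum_i x_i$ with $\sqrt v\,g$ has mean absolute error at most $C\sum_i\mathbb E|x_i|^3/v$. Here this is $O(N^{-1/2})$. Fourth moments are bounded, so the mean square error is $O(N^{-1/3})$.

Next apply (8) to the increments of $a$ and $\sqrt v$ since time $j_0$. With (5) and (10) we find $\mathbb E\rho_j^2\le CM^{-4}$, and likewise for the fake history game.

Let $\Sigma$ be the sum, over both games and all complete blocks, of the $\rho_j^2$ and of the values $F_y(q(j_0),g)^2$ at all marginal points. By (5) and (24), $\mathbb E\Sigma\le CM^{-4}p$.

Write $\Delta_i=q-q^{\rm f}$ after $i$ blocks. At that time we decompose $u-u^{\rm f}=V_i+E_i$, where component $y$ of $V_i$ is the sum of
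$$F_y(q(j_0),g)-F_y(q^{\rm f}(j_0),g)$$
over the common points of $y$ in those blocks.

Under (24) and (R2), each component of $E_i$ is a sum of at most $4M$ terms whose squares appear in $\Sigma$. Hence $|E_i|^2\le4M\Sigma$ w.o.p. The exceptional event is negligible, because $\mathbb E|E_i|^4\le p^C$. Thus $\mathbb E|E_i|^2\le CM^{-3}p$.

The common points of a block are independent of the past of both games. By (5), the conditional mean of $V_{i+1}-V_i$ has norm at most $C\theta|\Delta_i|$, and its total conditional variance is at most $C\theta|\Delta_i|^2$. There are at most $t/\theta$ complete blocks, and $|q-q^{\rm f}|\le C|u-u^{\rm f}|$. We obtain
$$\mathbb E|\Delta_i|^2\le CM^{-3}p+C\theta\sum_{i'<i}\mathbb E|\Delta_{i'}|^2 .$$
Gronwall's inequality, together with (10) for an incomplete block, gives
$$\max_{\ell\le n}\ N^{-1}\,\mathbb E|q(\ell)-q^{\rm f}(\ell)|^2\le CM^{-3}. \tag{25}$$

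The counts differ only through marginal points and one incomplete block. These account for $O(M^{-4}p)$ visits on average.

By (25) and the bound on $\Sigma$, the squared bid differences at common points sum to $o(p)$ in probability. So do the squared bids at marginal points and in the incomplete block. The volatility statement now follows from (10) and the Cauchy–Schwarz inequality. This proves Theorem 1(b). ∎

## 7. The case of consistent noise

With consistent noise, $\lambda(j+1)$ consists of one new bit followed by the first $M-1$ bits of $\lambda(j)$. Let $\bar y$ be $y$ with its last bit reversed. Put $\epsilon_y={\rm sgn}\,\Omega_y$, with $\epsilon_y=0$ if $\Omega_y=0$, and define
$$\psi(y)=y_1\big[\epsilon_{(y_2,\dots,y_M,1)}+\epsilon_{(y_2,\dots,y_M,-1)}\big].$$
Then $\sum_y\psi(y)=0$, and
$$\psi(\lambda(j+1))=\lambda_1(j+1)\,\big[\epsilon_{\lambda(j)}+\epsilon_{\overline{\lambda(j)}}\big].$$

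If the decisions $\sigma$ are independent of row $y$, the law of $(\Omega_y,X_y\cdot\sigma)$ does not depend on $\sigma$. It converges to the law of two independent centred Gaussian variables $G_1,G_2$ of variance $1/2$. With $\tau={\rm sgn}$ for $\zeta=0$, put
$$c_*=\mathbb E[\tau(G_1+G_2)\,{\rm sgn}\,G_1]>0.$$

*Proof of Theorem 2(a).* Call step $j$ *fresh* if neither $\lambda(j)$ nor $\overline{\lambda(j)}$ has been visited before. Given the record and the visited rows, the unvisited rows still have their original law. At a fresh step, $\psi(\lambda(j+1))$ therefore has conditional mean $c_*+o(1)$.

The number of fresh steps is the number of pairs $\{y,\bar y\}$ visited. In either $\zeta=1$ game, two distinct steps show the same pair with probability $2/p$. The mean number of fresh steps there is thus at least $n-n^2/p$. Under the supposed coupling, the same would hold in our game up to $o(p)$. Consequently
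$$p^{-1}\,\mathbb E\sum_yn_y\psi(y)\ge c_*(t-t^2)-2t^2-o(1),$$
which is bounded away from zero for $t<c_*/(c_*+2)$.

Fake strings are independent of the tables, so $\mathbb E\sum_yn^{\rm f}_y\psi(y)=0$. Since $|\psi|\le2$ and $p^{-1}\sum_y|n_y-n_y^{\rm f}|\le 2t$, the supposed coupling would force the left-hand side above to tend to zero. This is a contradiction. ∎

*Proof of Theorem 2(b).* For $\eta=0$, the law $\nu_y$ is constant in time and depends only on row $y$. Put $\phi_y=(\epsilon_y+\epsilon_{\bar y})\int\tau\,d\nu_y$. By the law of large numbers, $p^{-1}\sum_y\phi_y\to c_*$.

Apart from two boundary terms, $\sum_yn_y[\psi(y)-\phi_y]$ is a martingale with bounded increments. It is therefore $o(p)$ in probability, and
$$p^{-1}\sum_y(f_y-1)[\psi(y)-\phi_y]\to c_*.$$
Since $|\psi-\phi|\le4$, the claim follows. ∎

## 8. Discussion

We have shown that, for large $N$, the two interpolations between real and fake histories introduced in [6] behave quite differently. Consistent noise leaves the strings linked by the shift, and the visit counts then retain information about the strategies. Inconsistent noise spreads each true history over exponentially many strings. The biases of these strings cancel, and continue to cancel while the agents learn.

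For inconsistent noise with any fixed $\zeta>0$, the macroscopic dynamics is therefore that of the fake history game studied in [3], at all $\alpha$. With $N\to\infty$ taken first, the positive width of $\varrho(f)$ found in [6] cannot apply to this noise type, and must be replaced by (3). By Theorem 1(a), the sign of the next bid is asymptotically unpredictable even to an observer who knows all past bids, all strategies and all valuations.

The two noise types coincide at $\zeta=0$, where Theorem 2(a) shows that the equivalence fails for every learning rate. We have proved a jump in the frequency distribution itself only for $\eta=0$. For $\eta>0$, its non-uniformity at $\zeta=0$ rests on the calculations and simulations of [4, 6].

Our proof does not cover deterministic decisions, the limit $t\to\infty$ at fixed $N$, or values of $\zeta$ which vanish with $N$. Of order $\zeta M$ bits should be misread at each step, so we expect, but have not proved, a crossover at $\zeta$ of order $1/\log N$. If so, simulations of accessible size would show a smooth dependence on $\zeta$.

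## Appendix A. Local form of the bid distribution

Here we prove Lemma 2. Let $v\ge c_0/2$, and let $x$ be a lattice point with $|x-a|\le2M$. Tilt each $b_i$ by $e^{\beta b_i}$ so that the mean bid becomes $x$. This requires $\beta=(x-a)/(v\sqrt N)+O(M^2/N)$. The tilted variance is $v_\beta=v+\gamma\beta+O(\beta^2)$.

On $|\omega|\le\pi/2$, the centred characteristic function of the tilted sum $\sum_i b_i$ has modulus at most $e^{-cN\omega^2}$. It equals
$$e^{-Nv_\beta\omega^2/2}\big(1-iN\gamma_\beta\omega^3/6\big)+O\big((N\omega^4+N^2\omega^6)e^{-cN\omega^2}\big).$$
The cubic term integrates to zero. By Fourier inversion, the tilted probability of $x$ is $2(2\pi Nv_\beta)^{-1/2}[1+O(1/N)]$. Undoing the tilt and expanding in $\beta$ gives
$$\log\nu\{x\}=\log\frac2{\sqrt{2\pi Nv}}-\frac{(x-a)^2}{2v}+\frac\gamma{6\sqrt N}\Big[\frac{(x-a)^3}{v^3}-\frac{3(x-a)}{v^2}\Big]+O\Big(\frac{M^4}N\Big).$$
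Subtracting two such expressions proves the pointwise bound in (a). For $d\le 1$, Hoeffding's inequality shows that both laws give mass at most $N^{-2}$ to $\{|x-a|>M\}$. This proves the norm bound when $M^5d\le1$; otherwise that bound is trivial.

For (b), let $Y_j$ be the $j$-th logarithm multiplied by $1\{j\in\mathcal S,\ |A(j)-a_{\lambda(j)}(j)|\le M\}$. Put $\varepsilon_j=M^5d_j1\{j\in\mathcal S\}$, so that $|Y_j|\le\varepsilon_j\le1$. We have $Y\le1-e^{-Y}+Y^2$ for $|Y|\le1$. With the preceding tail bound and $d_j\ge 1/N$, this gives
$$\mathbb E[Y_j\,|\,\mathcal G_j,\lambda(j)]\le2\varepsilon_j^2.$$
By Hoeffding's lemma,
$$\exp\sum_{j<\ell}\big[\xi(Y_j-2\varepsilon_j^2)-\xi^2\varepsilon_j^2/2\big]$$
is a supermartingale for every $\xi>0$. The maximal inequality with $\xi=\sqrt{2x}/(M^5D)$ proves (b). ∎

## References

[1] Challet D and Zhang Y-C 1997 *Physica A* **246** 407

[2] Cavagna A 1999 Irrelevance of memory in the minority game *Phys. Rev. E* **59** R3783

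[3] Coolen A C C and Heimel J A F 2001 Dynamical solution of the on-line minority game *J. Phys. A* **34** 10783

[4] Challet D and Marsili M 2000 Relevance of memory in minority games *Phys. Rev. E* **62** 1862

[5] Ho K H, Man W C, Chow F K and Chau H F 2005 Memory is relevant in the symmetric phase of the minority game *Phys. Rev. E* **71** 066120

[6] Coolen A C C 2005 Generating functional analysis of Minority Games with real market histories *J. Phys. A* **38** 2311 (arXiv:cond-mat/0410335)

[7] Coolen A C C and Shayeghi N 2007 Generating functional analysis of minority games with inner product strategy definitions, arXiv:0712.0153

[8] Fan Z and Wang L 2026 High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models, arXiv:2601.21093

[9] Dandi Y, Gamarnik D, Pernice F and Zdeborová L 2026 Rigorous asymptotics for first-order algorithms through the dynamical cavity method, arXiv:2603.14573

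[10] Popov S and Teixeira A 2015 Soft local times and decoupling of random interlacements *J. Eur. Math. Soc.* **17** 2545

[11] Freedman D A 1975 On tail probabilities for martingales *Ann. Probab.* **3** 100

[12] Vershynin R 2018 *High-Dimensional Probability* (Cambridge University Press)

[13] Chen L H Y, Goldstein L and Shao Q-M 2011 *Normal Approximation by Stein's Method* (Springer), chapter 4
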